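# How Many Seeds Does Local Clustering Need? Quadratic Optimality for Every Cluster of a Graph or Hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Local/seeded clustering tries to reconstruct a cluster from a few of its members. Existing recovery guarantees typically assume that the cluster is well connected inside, or that the seeds already cover much of it. In this paper, we determine how many random seeds an *arbitrary* cluster needs, up to a Cheeger-type square root in the conductance. We propose **FlatFilter**, which applies to weighted, directed and self-looped graphs and to hypergraphs with edge-dependent vertex weights, given their stationary distribution. For any cluster $S$ with $k$ vertices and small conductance $\phi$, it recovers $S$ up to 1% of its volume in time $k^{1.01}\mathrm{poly}(1/\phi)$. It uses at most a constant times the number of seeds that *any* method needs to recover, to a small constant error, the large subsets of $S$ of conductance $O(\sqrt\phi)$. The comparison loses no logarithm and assumes nothing about the inside or the outside of $S$. In contrast, we show that PageRank can need $\Omega(k)$ seeds where FlatFilter needs $O(1)$.

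## 1 Introduction

Local/seeded clustering starts from some members of an unknown cluster $S$ and searches for the rest. The Andersen-Chung-Lang algorithm [2, 3] sweeps over a single-seed PageRank vector. When $S$ has conductance $\phi$, it returns a set of conductance $O(\sqrt{\phi})$ up to a logarithmic factor, but that set need not resemble $S$. Recovery of $S$ itself is known when the walk mixes inside $S$ before it escapes [6, 7].

Recently, Li, Fu, Liu and He [1] studied multi-seed PageRank on complex graphs and on hypergraphs with **e**dge-**d**ependent **v**ertex **w**eights (EDVW), aiming at quadratic optimality with no logarithm. Their theorem takes a uniformly random vertex subset as the seed set, while their experiments try to recover a community from five seeds. This leaves open how many seeds a given cluster needs, and whether a local algorithm can manage with that many.

In this work, we answer both questions, up to a square root in the conductance, through one spectral quantity: the *effective dimension* $r$ of the cluster. **First**, with $O(s)$ seeds, FlatFilter recovers $S$ with relative error $O(\delta+r/s)$, where $\delta$ is an accuracy parameter (Theorem 9). **Second**, every method needs $\Omega(r)$ seeds to recover the large subsets of $S$ of conductance $O(\sqrt\phi)$, even with unlimited time and with $S$ revealed (Theorem 11). Together, these give our main result, Theorem 12: the number of seeds is quadratically optimal on every cluster of every graph.

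The main obstacle is that the graph around $S$ may have far more slow modes than $S$ has, and each of them picks up sampling noise. FlatFilter suppresses them with vertex-dependent killing rates, chosen by a convex program that does not know $S$.

One consequence concerns conductance alone. For every cluster and every $\nu\in(0,1]$, $O(k^\nu)$ seeds suffice to find conductance $O(\sqrt{\phi/\nu})$ with only a constant-factor increase in volume (Theorem 14).

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $\pi$, $L$ | stationary distribution and Laplacian |
| $S$, $s$ | target cluster and number of seeds per batch |
| $k,\mu,\phi$ | bounds on the size, volume and conductance of $S$ |
| $\varepsilon,\delta$ | running-time and accuracy parameters |
| $\kappa,\lambda$ | $\kappa=\varepsilon\delta$ and $\lambda=\phi/\kappa$ |
| $s^*$, $r$ | seed complexity and effective dimension (Definitions 2 and 3) |

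## 2 Preliminaries

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $x_+=\max(x,0)$. Functions and operators on a subset of the vertex set $V$ are extended by zero. $K[A]$ denotes a principal submatrix, and $\operatorname{tr}_AK=\sum_{v\in A}K(v,v)$.

### 2.1 Graphs and EDVW Hypergraphs

As in [1], the input defines an irreducible transition matrix $P$ on a finite set $V$, with stationary distribution $\pi$. For a graph, $P$ is its random walk. For an EDVW hypergraph [8] with hyperedge weights $\omega$ and vertex weights $\gamma_e$,
$$P(u,v)=\sum_{e\ni u}\frac{\omega(e)}{d(u)}\frac{\gamma_e(v)}{\gamma_e(V)},\qquad d(u)=\sum_{e\ni u}\omega(e).$$

**Definition 1** (Volume, conductance and seeds). For $A\subseteq V$, let
$$\operatorname{vol}(A)=\pi(A),\qquad |\partial A|=\sum_{u\in A,\,v\notin A}\pi(u)P(u,v),\qquad \Phi(A)=\frac{|\partial A|}{\min(\operatorname{vol}(A),1-\operatorname{vol}(A))}.$$
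*Seeds of $A$* are independent samples from $\pi$ conditioned on $A$.

### 2.2 The Laplacian and Local Access

Let $w(u,v)=\frac12(\pi(u)P(u,v)+\pi(v)P(v,u))$, $Q(u,v)=w(u,v)/\pi(u)$ and $L=I-Q$. Norms and adjoints refer to $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$. Then $0\preceq L\preceq2I$, and
$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{\{u,v\}}w(u,v)(f(u)-f(v))^2,\qquad \mathcal E(1_A)=|\partial A|.$$
A *potential* is a nonnegative function $D$, identified with a diagonal matrix. Its *cost* is $\pi(D)=\sum_v\pi(v)D(v)$.

As in [1, 3], we take $\pi$ as precomputed. We charge unit time for real arithmetic, reading $\pi(v)$, and sampling a step of $Q$. Such a step is a forward or a reversed step of $P$, with equal probability. On a hypergraph, a reversed step from $v$ picks $e$ in proportion to $\omega(e)\frac{\gamma_e(v)}{\gamma_e(V)}\sum_{u\in e}\frac{\pi(u)}{d(u)}$, and then picks $u\in e$ in proportion to $\pi(u)/d(u)$. Thus one linear-time construction of sampling tables serves all clustering queries.

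## 3 Local Clustering

Throughout, the target $S$ and the parameters $\varepsilon\in(0,1]$ and $\delta\in(0,\frac14]$ satisfy
$$|S|\le k,\qquad \operatorname{vol}(S)\le\mu\le2\operatorname{vol}(S),\qquad |\partial S|\le\phi\operatorname{vol}(S),\qquad 0<\phi\le\kappa:=\varepsilon\delta. \tag{1}$$
We put $\lambda=\phi/\kappa\le1$.

### 3.1 Seed Complexity and Effective Dimension

A method that has memorized $S$ needs no seeds. A meaningful benchmark must therefore ask for recovery of the alternatives to $S$ as well. We ask only for those that lie inside $S$.

**Definition 2** (Seed complexity). A set $A\subseteq S$ is a *$\psi$-subcluster* if $\operatorname{vol}(A)\ge\frac12\operatorname{vol}(S)$ and $|\partial A|\le\psi\operatorname{vol}(A)$. Let $s^*(S;\psi,\eta)$ be the least integer $s\ge1$ for which some randomized rule, given $s$ seeds of any $\psi$-subcluster $A$, returns $T$ with
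$$\Pr[\operatorname{vol}(T\triangle A)\le\eta\operatorname{vol}(A)]\ge\tfrac23.$$
The rule knows $P$ and $S$ and has unlimited time.

**Definition 3** (Effective dimension).
$$r=r_{\lambda,\kappa}(S)=\min\Big\{\operatorname{tr}\big(I-L[S]/\lambda-D\big)_+\;:\;D\text{ a potential on }S,\ \pi(D)\le\kappa\operatorname{vol}(S)\Big\}.$$
We fix a minimizer $D^*$ and write $H^*=L[S]/\lambda+D^*$.

Taking $D=0$ shows that $r$ is at most the number of eigenvalues of $L[S]$ below $\lambda$. The potential discounts eigenvalues that come from a negligible part of $S$. Moreover,
$$\langle1_S,H^*1_S\rangle\le2\kappa\operatorname{vol}(S),\qquad\text{so}\qquad r\ge1-2\kappa\ge\tfrac12. \tag{2}$$

### 3.2 The FlatFilter Algorithm

Let $\ell$ be the least odd integer with $\ell\ge\varepsilon\ln(k/\delta)$. Set
$$\tau=\frac8\varepsilon,\qquad B=4\ell\,3^\ell,\qquad \pi_0=\frac{\delta\lambda\mu}k,\qquad \theta=\frac\mu s,\qquad \beta=4\ln\frac{2k}{\delta\lambda},$$
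and let
$$q(x)=\frac{\ln(1+e^{\beta(1/2-x)})}{\ln(1+e^{\beta/2})},$$
a smooth version of $(1-2x)_+$.

**Algorithm 1: FlatFilter**

*Input:* $k,\mu,\phi,\varepsilon,\delta$, and seeds $x_1,\dots,x_s,y_1,\dots,y_s$ of $S$.

1. **Explore.** Run $N=\lceil8Bk\ln(100k)/(\delta\lambda)\rceil$ independent walks. Each picks $i\in\{1,\dots,s\}$ and $j\in\{1,\dots,\ell\}$ uniformly and takes $\mathrm{Poisson}(j\tau/\lambda)$ steps of $Q$ from $x_i$. Let $U$ consist of the vertices $u$ with $\pi(u)\ge\pi_0$ at which at least $N\pi(u)/(2B\mu)$ walks end. If $U$ is empty, return it.

2. **Sample edges.** Order $U$ by increasing $\pi$. For each $u\in U$, draw $R=\Theta(\log(2|U|)/(\delta\lambda)^2)$ samples $v\sim Q(u,\cdot)$. Whenever $v\notin U$ or $v$ comes after $u$, add weight $\pi(u)/R$ to the edge $\{u,v\}$. With the resulting weights $\tilde w$, define the self-adjoint operator $\tilde L$ on $U$ by $\langle f,\tilde Lf\rangle=\sum_{\{u,v\}}\tilde w(u,v)(f(u)-f(v))^2$.

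3. **Flatten.** Find a potential $D$ on $U$ that minimizes
$$F(D)=\pi(D)+\theta\operatorname{tr}q(\tilde L/\lambda+D)$$
up to an additive error $\delta\mu$.

4. **Filter.** Compute $g=q(\tilde L/\lambda+D)\,\frac\mu s\sum_i1_{y_i}/\pi(y_i)$. Return $T=\{v:g(v)>\xi\}$ for a uniform $\xi\in[\frac14,\frac34]$.

The algorithm does not need to know $r$. In Step 3, the trace term bounds the sampling noise, and the cost term bounds the damage done to the signal.

**Theorem 4** (Time complexity). *FlatFilter can be implemented in expected time $O(s)+k^{1+5\varepsilon}\mathrm{poly}(1/\phi)$. Whenever $\|\tilde L\|\le3$, Step 3 succeeds with probability at least $0.99$, and $g$ is computed with squared error at most $\delta\lambda\operatorname{vol}(S)$.* (Proof in Appendix C)

This time does not depend on $|V|$, the degrees, the hyperedge sizes or the weights.

## 4 Analyzing the Number of Seeds

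### 4.1 Filtering the Seed Vector

For seeds $x_1,\dots,x_s$ of $S$, the *seed vector* $\sigma=\frac{\operatorname{vol}(S)}s\sum_i1_{x_i}/\pi(x_i)$ has mean $1_S$. The variance of a filtered seed vector is controlled by the trace of the filter *over $S$ only*.

**Lemma 5.** *Let $H\succeq0$ act on a subset of $V$, and let $f$ be supported in that subset. Let $a\ge1$, and let $\chi:[0,\infty)\to[0,1]$ satisfy $1-\chi(x)\le ax$ for all $x$, and $x\chi(x)^2\le\delta/k$ for $x\ge1$. Put $K=\chi(H)$ and $h=K\sigma$. Then*
$$\mathbb E\big[\|h-1_S\|^2+\langle h,Hh\rangle\big]\lesssim\|f-1_S\|^2+a\langle f,Hf\rangle+\Big(\delta+\frac{\operatorname{tr}_SK}s\Big)\operatorname{vol}(S).$$
(Proof in Appendix B.1)

### 4.2 Upper Bound on the Number of Seeds

Write $\rho=\delta+r/s$. We first show that $U$ supports a smooth approximation of $1_S$, and that edge sampling preserves what we need.

**Lemma 6.** *Always, $\operatorname{vol}(U)\le2B\mu$ and $|U|\le2Bk/(\delta\lambda)$. With probability at least $0.98$, some $f:V\to[0,1]$ supported in $S\cap U$ satisfies*
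$$\|f-1_S\|^2+\mathcal E(f)/\lambda\lesssim\rho\operatorname{vol}(S).$$
(Proof in Appendix B.2)

**Lemma 7.** *Given $U$, with probability at least $0.98$, we have $\|\tilde L-L[U]\|\le\delta\lambda$ and $\tilde w(U\cap S,U\setminus S)\le100|\partial S|$.* (Proof in Appendix B.3)

The set $U$ can be polynomially larger than $S$, so the value of $F$ says little about $S$. The key lemma bounds the share of $F$ that falls on $S$.

**Lemma 8.** *Suppose that the conclusions of Lemma 7 hold and Step 3 succeeds. Then $H=\tilde L/\lambda+D$ satisfies*
$$\pi(D1_S)+\theta\operatorname{tr}_Sq(H)\lesssim\rho\mu.$$
(Proof in Appendix B.4)

**Theorem 9** (Recovery). *Under (1), with probability at least $0.9$, FlatFilter returns $T$ with*
$$\operatorname{vol}(T\triangle S)\lesssim\Big(\delta+\frac rs\Big)\operatorname{vol}(S)$$
*and, if $\rho\le1$, with $|\partial T|\lesssim\sqrt{\lambda\rho}\,\operatorname{vol}(S)$.* (Proof in Appendix B.5)

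In particular, if $L[S]$ has at most $j$ eigenvalues below $\lambda$, the relative error is $O(\phi/(\varepsilon\lambda)+j/s)$.

### 4.3 Lower Bound on the Number of Seeds

By duality, a large effective dimension provides many slow directions that are spread out over $S$.

**Lemma 10.** *There is an operator $0\preceq X\preceq I$ on $S$ with*
$$\operatorname{tr}X\ge r,\qquad \operatorname{tr}(XL)\le\lambda\operatorname{tr}X,\qquad \frac{X(v,v)}{\pi(v)}\le\frac{\operatorname{tr}X}{\kappa\operatorname{vol}(S)}\quad\text{for all }v\in S.$$
(Proof in Appendix B.6)

A level set of a Gaussian field with covariance proportional to $X$ is then a subcluster that few seeds cannot identify.

**Theorem 11.** *There is an absolute constant $c>0$ such that, under (1),*
$$s^*(S;\,100\sqrt\lambda,\,c\kappa)\ge c\kappa\,r.$$
(Proof in Appendix B.7)

### 4.4 Quadratic Optimality

**Theorem 12** (Main theorem). *Let $S$ be any set satisfying (1), in any graph or EDVW hypergraph. If*
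$$s\ \ge\ \frac1{c\,\varepsilon\delta^2}\; s^*\Big(S;\ 100\sqrt{\frac{\phi}{\varepsilon\delta}},\ c\,\varepsilon\delta\Big),$$
*then with probability at least $0.9$, FlatFilter returns $T$ with*
$$\operatorname{vol}(T\triangle S)\lesssim\delta\operatorname{vol}(S),\qquad |\partial T|\lesssim\sqrt{\phi/\varepsilon}\,\operatorname{vol}(S).$$
*Its expected running time is $O(s)+k^{1+5\varepsilon}\mathrm{poly}(1/\phi)$.* (Proof in Appendix B.8)

**Corollary 13** (Cheeger inequality for seeds). *There is an absolute constant $C$ such that, whenever $|\partial S|\le\phi\operatorname{vol}(S)$ and $0<\phi\le\kappa\le\frac18$,*
$$\kappa\cdot s^*(S;\phi,C\kappa)\ \lesssim\ r_{\phi/\kappa,\,\kappa}(S)\ \lesssim\ \frac1\kappa\cdot s^*\big(S;100\sqrt{\phi/\kappa},\,c\kappa\big).$$
(Proof in Appendix B.8)

If the seeds are too few for Theorem 9, Lemma 10 still leads to a small set of low conductance, although that set need not overlap $S$.

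**Theorem 14.** *Let $\nu\in(0,1]$, and let $S$ satisfy the first three conditions of (1) with $\phi>0$. Given $k,\mu,\phi$ and $O(k^\nu)$ seeds, an algorithm running in time polynomial in the input size and $1/\phi$ finds, with probability at least $0.9$, a nonempty $T$ with*
$$\operatorname{vol}(T)\le2\mu,\qquad |\partial T|\lesssim\sqrt{\phi/\nu}\,\operatorname{vol}(T).$$
(Proof in Appendix B.9)

## 5 Comparison with Diffusion Baselines

A *nonnegative diffusion* is a vector $p=\sum_ta_t\,p_0P^t$, where the $a_t\ge0$ are summable and $p_0$ is a distribution on the seeds. Its *sweep sets* are the prefixes of its support in decreasing order of $p/\pi$. This covers heat kernels and PageRank with any restart probability, including the algorithms of [1]. Let $\mathrm{F1}(T)=2\operatorname{vol}(T\cap S)/(\operatorname{vol}(T)+\operatorname{vol}(S))$.

**Theorem 15.** *For every $\phi\in(0,\frac12]$ and $M\ge1$ there is $c'>0$ such that, for arbitrarily large $k$, some weighted undirected graph has a $k$-vertex set $S$ with the following properties.*

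1. *$\Phi(S)=\phi$, and the second eigenvalue of $L[S]$ is at least an absolute positive constant.*
2. *For any choice of at most $c'k$ seeds in $S$, every sweep set of every nonnegative diffusion has $\mathrm{F1}\le2/M$.*

(Proof in Appendix B.10)

For small $\phi$ these clusters have $r\le1$, so FlatFilter reaches $\mathrm{F1}\ge0.99$ from $O(1)$ seeds.

## 6 Related Works

**Local Clustering.** Oveis Gharan and Trevisan [4] and Kwok and Lau [5] remove the logarithm from the single-seed conductance bound by allowing a polynomial increase in volume. They do not recover the target. Zhu, Lattanzi and Mirrokni [6] and Orecchia and Zhu [7] treat clusters whose internal mixing time is $O(1/\phi)$, for which one seed suffices. Sublinear clustering oracles [12, 13] also concern well-connected clusters, and [12] uses mixtures of walk lengths, as our analysis does. We are not aware of an earlier two-sided bound on the number of seeds for arbitrary clusters.

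**Threshold Rank and Planted Expanders.** Arora, Barak and Steurer [10] and Guruswami and Sinop [11] give algorithms whose time is exponential in the number of small eigenvalues of the whole graph. Theorem 14 follows the dichotomy of [10], with seeds in place of enumeration. Makarychev, Makarychev and Vijayaraghavan [9] use global semidefinite programs to handle a planted spectral expander with a constant gap in an arbitrary graph, which corresponds to $r\le1$. The exchange argument of Lemma 8 is in the spirit of their local relaxations.

**Spectral Regularization.** Learning labels from slow eigenvectors goes back to Belkin and Niyogi [16]. Zhang [14] proposed learning a diagonal term that suppresses localized eigenvectors, which is the closest precursor of Step 3. Regularization of random graphs is analyzed in [15]. Our lower bound uses Gaussian rounding in the style of [17].

## 7 Conclusion

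The effective dimension determines the number of seeds that a cluster needs, up to the square root familiar from Cheeger's inequality. FlatFilter attains this number in time almost linear in the size of the cluster, for fixed conductance. It remains open whether an efficient algorithm can match the seed complexity at conductance $O(\phi)$ in place of $O(\sqrt\phi)$.

## References

[1] Z. Li, D. Fu, H. Liu, J. He. Local clustering on complex graphs and complex hypergraphs. KDD 2026; arXiv:2412.03008.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[3] R. Andersen, F. Chung, K. Lang. Local partitioning for directed graphs using PageRank. Internet Math. 5, 2008.

[4] S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. arXiv:1204.2021.

[5] T. C. Kwok, L. C. Lau. Finding small sparse cuts by random walk. RANDOM 2012.

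[6] Z. A. Zhu, S. Lattanzi, V. Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132.

[7] L. Orecchia, Z. A. Zhu. Flow-based algorithms for local graph clustering. arXiv:1307.2855.

[8] U. Chitra, B. Raphael. Random walks on hypergraphs with edge-dependent vertex weights. ICML 2019.

[9] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. arXiv:1205.2234.

[10] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.

[11] V. Guruswami, A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. FOCS 2011.

[12] M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.

[13] Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.

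[14] P. Zhang. Robust spectral detection of global structures in the data by learning a regularization. arXiv:1609.02906.

[15] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. arXiv:1506.00669.

[16] M. Belkin, P. Niyogi. Semi-supervised learning on Riemannian manifolds. Machine Learning 56, 2004.

[17] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM 42, 1995.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[19] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC 2008.

# Appendix

## A Useful Lemmas

We use three standard inequalities.

- **Matrix Bernstein** [18]. If $0\preceq Y_i\preceq bI$ are independent $d\times d$ matrices and $\|\sum\mathbb EY_i^2\|\le v$, then $\Pr[\|\sum(Y_i-\mathbb EY_i)\|\ge t]\le2d\exp(-t^2/(2v+2bt/3))$.
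- **Gaussian Poincaré.** A $b$-Lipschitz function of a Gaussian vector with covariance $\Sigma$ has variance at most $b^2\|\Sigma\|$.
- **Cheeger sweep.** Every nonzero $f\ge0$ has a nonempty level set $T\subseteq\operatorname{supp}f$ with $|\partial T|\le\sqrt{2\mathcal E(f)/\|f\|^2}\,\operatorname{vol}(T)$.

**Lemma 16.** *Let $\chi$ be convex and nonincreasing, and let $H,H'$ be self-adjoint. Then $H'\succeq H$ implies $\operatorname{tr}\chi(H')\le\operatorname{tr}\chi(H)$. Also, $\operatorname{tr}\chi(H[A])\le\operatorname{tr}_A\chi(H)$.*

*Proof.* The first claim follows from the monotonicity of eigenvalues. For the second, sum Jensen's inequality $\chi(\langle f,Hf\rangle)\le\langle f,\chi(H)f\rangle$ over an orthonormal eigenbasis of $H[A]$. ∎

**Lemma 17.** *The function $q$ is positive, decreasing, convex and 2-Lipschitz, with $q(0)=1$, $|q'|\le\beta q$ and $q''\le\beta^2q$. Moreover, $q(3/4)\le\delta/k$, and for $x\ge1$ both $xq(x)$ and $x|q'(x)|$ are at most $\delta\lambda/k$.*

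*Proof.* Put $z=e^{\beta(1/2-x)}$ and $Z=\ln(1+e^{\beta/2})\ge\beta/2\ge1$. Then $-q'=\frac\beta Z\frac z{1+z}$ and $q''=\frac{\beta|q'|}{1+z}$. Together with $\frac z{1+z}\le\ln(1+z)\le z$, these give the first sentence, as well as $q\le z$ and $|q'|\le2z$. Finally, $e^{-\beta/4}=\delta\lambda/(2k)$, and $xz\le e^{-\beta/2}$ for $x\ge1$. ∎

## B Proofs

### B.1 Proof of Lemma 5

Let $z=\sigma-1_S$. A single seed $x$ satisfies $\mathbb E\|K1_x/\pi(x)\|^2=\operatorname{tr}_S(K^2)/\operatorname{vol}(S)$, and the same identity holds with $I$ in place of $K$. By independence and $K^2\preceq K$,
$$\mathbb E\|Kz\|^2\le\frac{\operatorname{tr}_SK}s\operatorname{vol}(S),\qquad \mathbb E\|z\|^2\le k\operatorname{vol}(S).$$
Now write
$$h-1_S=(Kf-f)+(I-K)(f-1_S)+Kz.$$
Since $\|Kf-f\|^2\le\langle f,(I-K)f\rangle\le a\langle f,Hf\rangle$, this bounds $\mathbb E\|h-1_S\|^2$.

For the other term, write $h=Kf+K(1_S-f)+Kz$. For all $x\ge0$ we have $x\chi(x)^2\le\min(x,\ \chi(x)^2+\delta/k)$. Hence
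$$\tfrac13\langle h,Hh\rangle\le\langle f,Hf\rangle+2\|1_S-f\|^2+\|Kz\|^2+\tfrac\delta k\|z\|^2.$$
Taking expectations finishes the proof. ∎

### B.2 Proof of Lemma 6

The endpoint counts sum to $N$, so $\operatorname{vol}(U)\le2B\mu$. Dividing by $\pi_0$ bounds $|U|$.

**An ideal filter.** Let
$$m(y)=\Pr[\mathrm{Bin}(\ell,y)>\ell/2]=\sum_{j=1}^\ell a_jy^j.$$
Expanding the binomial terms gives $\sum_j|a_j|\le3^\ell$. Markov's inequality gives $1-m(y)\le2(1-y)$, and a union bound gives $m(y)\le(4y)^{\ell/2}$.

Put $\chi(x)=m(e^{-\tau x})$, so that $1-\chi(x)\le16x/\varepsilon$. For $x\ge\frac12$ we have $4\le e^{4x/\varepsilon}$, and therefore $\chi(x)\le e^{-2\ell x/\varepsilon}$. In this range, $\chi(x)\le\delta/k$ and $x\chi(x)\le1$.

The operator $H^*$ has at most $2r$ eigenvalues below $\frac12$, so $\operatorname{tr}\chi(H^*)\le2r+\delta$. Apply Lemma 5 to $H^*$ and the first batch of seeds, with $f=1_S$ and $a=16/\varepsilon$. By (2) and Markov's inequality, with probability at least $0.99$ the function $h=\chi(H^*)\sigma$ satisfies
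$$\|h-1_S\|^2+\mathcal E(h)/\lambda\lesssim\rho\operatorname{vol}(S). \tag{3}$$
Note that $h$ is supported in $S$.

**The walks dominate the filter.** The matrix $e^{-t\lambda H^*}$ is the kernel of the continuous-time $Q$-walk, killed on leaving $S$ and at rate $\lambda D^*$ inside $S$. It therefore lies entrywise between $0$ and $e^{-tL}$. Let $p$ be the endpoint distribution in Step 1, given the seeds. By reversibility,
$$h(u)\le3^\ell\sum_{j=1}^\ell\big(e^{-j\tau L/\lambda}\sigma\big)(u)=3^\ell\ell\operatorname{vol}(S)\frac{p(u)}{\pi(u)}\le\frac{B\mu}4\,\frac{p(u)}{\pi(u)}.$$
Suppose that $h(u)\ge\frac14$ and $\pi(u)\ge\pi_0$. The expected number of walks ending at $u$ is then at least $N\pi(u)/(B\mu)\ge8\ln(100k)$. By Chernoff's bound and a union bound over $S$, all such vertices lie in $U$ with probability at least $0.99$.

**Truncation.** The map $y\mapsto\min(1,(2y-\frac12)_+)$ is 2-Lipschitz, fixes $0$ and $1$, and vanishes for $y\le\frac14$. Applying it to $h$ preserves (3) up to a factor of 4. Obtain $f$ by then setting the value to zero wherever $\pi<\pi_0$. The affected vertices have total volume at most $k\pi_0=\delta\lambda\mu$, so the squared distance and the energy each grow by at most this amount. ∎

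### B.3 Proof of Lemma 7

Each edge meeting $U$ is sampled from exactly one endpoint, so $\mathbb E\tilde w=w$ on these edges and $\mathbb E\tilde L=L[U]$.

An edge inside $U$ is sampled from its lighter endpoint $u$. It contributes a positive semidefinite operator of norm
$$\frac{\pi(u)}R\Big(\frac1{\pi(u)}+\frac1{\pi(v)}\Big)\le\frac2R.$$
An edge leaving $U$ contributes norm $1/R$. Matrix Bernstein with $b=2/R$ and $v=4/R$ gives the first claim with probability $0.99$. Markov's inequality gives the second with probability $0.99$. ∎

### B.4 Proof of Lemma 8

Let $U_1=U\cap S$ and $U_2=U\setminus S$. Let $\pi(v)b(v)$ be the sampled weight of the $U_1$–$U_2$ edges at $v$. Applying $2f(u)f(v)\le f(u)^2+f(v)^2$ to these edges gives
$$\tilde L+b\ \succeq\ \tilde L[U_1]\oplus\tilde L[U_2].$$
By Lemma 7, $\pi(b)/\lambda\le200\kappa\operatorname{vol}(S)$.

We compare $D$ with the potential
$$D'=D^*1_{U_1}+D1_{U_2}+b/\lambda.$$
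Since $\|\tilde L-L[U]\|\le\lambda/4$,
$$\tilde L/\lambda+D'\ \succeq\ \big(H^*-\tfrac14I\big)[U_1]\ \oplus\ H[U_2].$$
Lemma 16 and $q\ge0$ now give
$$\operatorname{tr}q(\tilde L/\lambda+D')\le\operatorname{tr}q\big(H^*-\tfrac14I\big)+\operatorname{tr}_{U_2}q(H).$$
By Lemma 17, $q(x-\frac14)\le2(1-x)_+ +\delta/k$, so the first term on the right is at most $2r+\delta$. Therefore
$$F(D')\le\big[\pi(D1_{U_2})+\theta\operatorname{tr}_{U_2}q(H)\big]+201\kappa\operatorname{vol}(S)+\theta(2r+\delta).$$
The bracket is exactly the contribution of $U_2$ to $F(D)$. Cancelling it in $F(D)\le F(D')+\delta\mu$ yields
$$\pi(D1_S)+\theta\operatorname{tr}_Sq(H)\le2\mu r/s+203\,\delta\mu.\qquad∎$$

### B.5 Proof of Theorem 9

With probability at least $0.95$, the conclusions of Lemmas 6 and 7 hold and Step 3 succeeds. Fix such an outcome. The second batch of seeds is independent of it.

The function $f$ of Lemma 6 satisfies $0\le f\le1_S$. By Lemmas 7 and 8,
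$$\langle f,Hf\rangle\le\mathcal E(f)/\lambda+\delta\operatorname{vol}(S)+\pi(D1_S)\lesssim\rho\operatorname{vol}(S),\qquad \frac{\operatorname{tr}_Sq(H)}s\lesssim\rho.$$
By Lemma 17, Lemma 5 applies with $\chi=q$ and $a=2$. In its notation $g=\alpha h$, where $\alpha=\mu/\operatorname{vol}(S)\in[1,2]$. Also, $\mathcal E(g)/\lambda\le\langle g,Hg\rangle+\delta\|g\|^2$. Thus, with probability at least $0.99$,
$$\|g-\alpha1_S\|^2+\mathcal E(g)/\lambda\lesssim\rho\operatorname{vol}(S).$$
The numerical error allowed in Theorem 4 changes only the constant.

Every $v\in T\triangle S$ has $|g(v)-\alpha1_S(v)|\ge\frac14$. This proves the recovery bound.

An edge $\{u,v\}$ is cut with probability at most $2|g(u)-g(v)|$, and only if it meets $\{g>\frac14\}$. When $\rho\le1$, that set has volume $O(\operatorname{vol}(S))$. By Cauchy–Schwarz,
$$\mathbb E_\xi|\partial T|\lesssim\sqrt{\operatorname{vol}(S)\,\mathcal E(g)}\lesssim\sqrt{\lambda\rho}\,\operatorname{vol}(S).$$
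A final use of Markov's inequality leaves a total failure probability of at most $0.07$. ∎

### B.6 Proof of Lemma 10

For self-adjoint $Y$, we have $\operatorname{tr}Y_+=\max_{0\preceq X\preceq I}\operatorname{tr}(XY)$. Both $X$ and the potential in Definition 3 range over compact convex sets. The minimax theorem gives
$$r=\max_{0\preceq X\preceq I}\Big[\operatorname{tr}X-\frac{\operatorname{tr}(XL)}\lambda-\kappa\operatorname{vol}(S)\max_{v\in S}\frac{X(v,v)}{\pi(v)}\Big].$$
Both subtracted terms are nonnegative, and $r>0$ by (2). Any maximizer therefore has all three properties. ∎

### B.7 Proof of Theorem 11

Let $p_*=\Pr[\mathcal N(0,1)\ge16]$ and $c=p_*^2/400$. Suppose that a rule as in Definition 2 exists with $\psi=100\sqrt\lambda$, $\eta=c\kappa$ and $1\le s<c\kappa r$.

**A random subcluster.** Let $G$ be a centered Gaussian function on $S$ with covariance operator $\Sigma=\frac{\operatorname{vol}(S)}{\operatorname{tr}X}X$, meaning that $\mathbb E\langle G,f\rangle^2=\langle f,\Sigma f\rangle$. Lemma 10 gives
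$$\mathbb E\|G\|^2=\operatorname{vol}(S),\qquad \mathbb E\,\mathcal E(G)\le\lambda\operatorname{vol}(S),\qquad \operatorname{Var}G(v)\le\frac1\kappa,\qquad \|\Sigma\|\le\frac{\operatorname{vol}(S)}r.$$
Choose $\xi$ uniformly in $[5,6]$, and let $A=\{v\in S:G(v)\le\xi\}$.

By symmetry and Chebyshev's inequality, $\mathbb E\operatorname{vol}(S\setminus A)\le\operatorname{vol}(S)/50$. An edge inside $S$ is cut with probability at most $\mathbb E|G(u)-G(v)|$. By Cauchy–Schwarz,
$$\mathbb E|\partial A|\le|\partial S|+\sqrt\lambda\operatorname{vol}(S)\le2\sqrt\lambda\operatorname{vol}(S).$$
Two applications of Markov's inequality show that $A$ is a $\psi$-subcluster with probability at least $23/25$.

**Running the rule.** Draw seeds $z_1,z_2,\dots$ of $S$. Those that fall in $A$ are seeds of $A$. If at least $s$ of the first $50s$ do so, give the first $s$ of them to the rule and call its output $T$. Otherwise let $T=\emptyset$.

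When $\operatorname{vol}(A)\ge\frac12\operatorname{vol}(S)$, the expected number of draws needed is at most $2s$, so the second case has probability at most $1/25$. Hence
$$\Pr[\operatorname{vol}(T\triangle A)\le c\kappa\operatorname{vol}(S)]\ge\tfrac{23}{25}\big(\tfrac23-\tfrac1{25}\big)>\tfrac12. \tag{4}$$

**The seeds reveal little.** Fix $z_1,\dots,z_{50s}$, the threshold $\xi$ and the coins of the rule. Write $G=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Observing the values $G(z_i)$ amounts to observing $\Pi\zeta$ for an orthogonal projection $\Pi$ of rank at most $50s$. This observation determines $T$.

Put $G_0=\Sigma^{1/2}\Pi\zeta$ and $G_1=G-G_0$. Then $G_1$ is independent of the observation and has covariance at most $\Sigma$. Moreover,
$$\mathbb E\|G_0\|^2\le50s\operatorname{vol}(S)/r\le\kappa\operatorname{vol}(S)/100.$$
In particular, $\mathbb E\|G_1\|^2\ge\frac34\operatorname{vol}(S)$. All variances are at most $1/\kappa$, so the vertices with $\operatorname{Var}G_1(v)\ge\frac14$ have volume at least $\kappa\operatorname{vol}(S)/2$.

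With probability at least $24/25$ we have $\|G_0\|^2\le\kappa\operatorname{vol}(S)/4$. In that case the set
$$W=\{v\in S:\operatorname{Var}G_1(v)\ge\tfrac14,\ |G_0(v)|\le1\}$$
has volume at least $\kappa\operatorname{vol}(S)/4$.

**The rule errs on $W$.** Condition on such an observation, and define
$$Z=\sum_{v\in W\cap T}\pi(v)\min\big(1,(G(v)-\xi)_+\big)+\sum_{v\in W\setminus T}\pi(v)\min\big(1,(\xi-G(v))_+\big).$$
Only misclassified vertices contribute, so $Z\le\operatorname{vol}(T\triangle A)$.

For $v\in W$, each of the events $G(v)\ge7$ and $G(v)\le4$ has conditional probability at least $p_*$. Thus $\mathbb EZ\ge p_*\operatorname{vol}(W)$. As a function of $G_1$, $Z$ is $\sqrt{\operatorname{vol}(W)}$-Lipschitz, so $\operatorname{Var}Z\le\operatorname{vol}(W)\operatorname{vol}(S)/r$. Since $\kappa r>1/c$, Chebyshev's inequality gives
$$\Pr\big[Z<\tfrac12p_*\operatorname{vol}(W)\big]\le\frac{16}{p_*^2\kappa r}\le\frac1{25}.$$
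Overall, with probability at least $23/25$,
$$\operatorname{vol}(T\triangle A)\ge p_*\kappa\operatorname{vol}(S)/8>c\kappa\operatorname{vol}(S).$$
This contradicts (4). ∎

### B.8 Proofs of Theorem 12 and Corollary 13

By Theorem 11, the hypothesis of Theorem 12 implies $s\ge r/\delta$. Hence $\rho\le2\delta$ and $\lambda\rho\le2\phi/\varepsilon$. Theorems 9 and 4 give the conclusion.

The right inequality of Corollary 13 is Theorem 11. For the left one, let $A$ be any $\phi$-subcluster. The restriction of $D^*$ to $A$ costs at most $2\kappa\operatorname{vol}(A)$. Lemma 16, applied to $(1-x)_+$, therefore gives $r_{\lambda,2\kappa}(A)\le r$.

Run FlatFilter on seeds of $A$ with parameters $(|S|,\operatorname{vol}(S),2\phi,1,2\kappa)$ and $s=\lceil r/\kappa\rceil$. These parameters do not depend on $A$, and they give the same $\lambda$. By Theorem 9, the relative error is $O(\kappa)$. By (2), the number of seeds is $2s\lesssim r/\kappa$. ∎

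### B.9 Proof of Theorem 14

Take $\varepsilon=1$, and let $\delta=\kappa$ be a sufficiently small absolute constant. If $\phi>\kappa$, return a single seed. Otherwise put $r_0=16(2k)^\nu$ and $s=\lceil r_0/\kappa\rceil$, and define $t$ by $e^{32\lambda t}=(2k)^\nu$.

The candidates are the output of FlatFilter and all level sets of $e^{-tL}1_v$ for the $2s$ seeds $v$. Among the nonempty candidates of volume at most $2\mu$, return one that minimizes $|\partial T|/\operatorname{vol}(T)$. If $r\le r_0$, Theorem 9 shows that the first candidate suffices. So assume that $r>r_0$.

Let $\Pi$ project onto the eigenvalues of $L$ that are at most $16\lambda$, and let
$$W=\{v\in S:\Pi(v,v)<r\pi(v)/(4\operatorname{vol}(S))\}.$$
We claim that $\operatorname{vol}(S\setminus W)>\kappa\operatorname{vol}(S)/4$. Otherwise, Lemma 10 gives $\operatorname{tr}_WX\ge\frac34\operatorname{tr}X$. It also gives $\operatorname{tr}((I-\Pi)X)\le\frac1{16}\operatorname{tr}X$. Viewing $1_W$ as a projection, the triangle inequality for the Hilbert–Schmidt norm yields
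$$\sqrt{\operatorname{tr}_W\Pi}\ \ge\ \|1_W\Pi X^{1/2}\|_{\mathrm{HS}}\ \ge\ \Big(\frac{\sqrt3}2-\frac14\Big)\sqrt{\operatorname{tr}X}\ >\ \frac{\sqrt r}2.$$
This contradicts the definition of $W$ and proves the claim.

With probability at least $\kappa/8$, a seed $v$ therefore lies outside $W$ and has $\pi(v)\ge\kappa\operatorname{vol}(S)/(8k)$. Some seed does so with probability at least $1-e^{-4}$.

For that seed, let $h_0=1_v/\pi(v)$ and $h=e^{-tL}h_0$. Then
$$\|h_0\|^2\le\frac{16k}{\kappa\mu},\qquad \|h\|^2\ge e^{-32\lambda t}\,\frac{\Pi(v,v)}{\pi(v)}\ge\frac4\mu.$$
The function $t\mapsto\ln\|e^{-tL}h_0\|^2$ is convex, with derivative $-2\mathcal E(h)/\|h\|^2$. Hence
$$\frac{\mathcal E(h)}{\|h\|^2}\le\frac{\ln(4k/\kappa)}{2t}\lesssim\frac\phi\nu.$$
Since $h\ge0$ and $\langle h,1\rangle=1$, the support of $f=(h-1/\mu)_+$ has volume at most $\mu$. Also, $\mathcal E(f)\le\mathcal E(h)$ and $\|f\|^2\ge\|h\|^2-2/\mu\ge\|h\|^2/2$. The Cheeger sweep gives the required candidate. ∎

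### B.10 Proof of Theorem 15

Take a path $a-o-z$ whose two edges have weight $\phi/2$. Add self-loops so that the degrees are $M$, $1$ and $2M$, respectively. Let $P_1$ be its random walk, and let $0<x_2\le x_3\le1$ be the nonzero eigenvalues of $I-P_1$.

Deleting $o$ from $I-P_1$ leaves a diagonal matrix with the distinct entries $\phi/(2M)$ and $\phi/(4M)$. An eigenfunction vanishing at $o$ would thus vanish at one end, and then at both by the equation at $o$. So every eigenfunction $f$ has $f(o)\ne0$. For eigenvalue $x$, the equation at $a$ reads $(1-2Mx/\phi)f(a)=f(o)$. With interlacing, this gives $x_2<\phi/(2M)<x_3$.

The eigenfunction for $x_2$, normalized with respect to the degrees, can therefore be chosen with $f(a)>f(o)>0$. For all $t\ge t_0(\phi,M)$,
$$\frac{P_1^t(o,a)}M-P_1^t(o,o)=(1-x_2)^tf(o)\big(f(a)-f(o)\big)+O\big((1-x_3)^t\big)>0. \tag{5}$$

Let $P_2$ be the lazy walk on a 3-regular expander $Y$ with $k$ vertices. Take the reversible chain $P=P_2\otimes P_1$ and the set $S=Y\times\{o\}$. Then $\Phi(S)=\phi$ and $L[S]=I-(1-\phi)P_2$, which proves the first property.

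Let $c'=3^{-t_0}/M$. All but at most $k/M$ vertices $u\in Y$ are at distance at least $t_0$ from the $Y$-coordinate of every seed. For such a $u$, only times $t\ge t_0$ contribute to the diffusion. By (5), whenever $(u,o)$ has a positive score $p/\pi$, the vertex $(u,a)$ has a strictly larger one.

A sweep set with $j$ vertices of $S$ therefore contains at least $j-k/M$ vertices of $Y\times\{a\}$, each of which is $M$ times heavier. If $j>0$, its F1 score is at most $2j/(k+M(j-k/M))=2/M$. If $j=0$, the score is zero. ∎

## C Algorithm Complexity

We prove Theorem 4. Write $H=\tilde L/\lambda+D$ and $J=-q'(H)\succeq0$. The function $F$ is convex, and $\partial F/\partial D(v)=\pi(v)-\theta J(v,v)$.

**The minimum lies in $[0,2]^U$.** Since $F(D)\ge\pi(D)$, a minimizer over all potentials exists. There, $J(u,u)\le\pi(u)/\theta$ for every $u$, with equality wherever $D(u)>0$.

Fix $v$ with $D(v)>0$. By Cauchy–Schwarz,
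$$J(u,v)=\frac{\langle1_u,J1_v\rangle}{\pi(u)}\le\frac{\pi(v)}\theta=J(v,v).$$
The column $J(\cdot,v)$, extended by zero, thus has its maximum at $v$. It follows that $(\tilde LJ)(v,v)\ge0$. Using Lemma 17 and $J(v,v)\ge\pi_0/\mu=\delta\lambda/k$, we obtain
$$D(v)J(v,v)\le(HJ)(v,v)\le J(v,v)+\delta\lambda/k\le2J(v,v).$$

**Smoothness.** Let $\Delta$ be diagonal with $\|\Delta\|\le2$. In an orthonormal eigenbasis of $H+t\Delta$ with eigenvalues $x_i$,
$$\frac{d^2}{dt^2}\operatorname{tr}q(H+t\Delta)=\sum_{i,j}\frac{q'(x_i)-q'(x_j)}{x_i-x_j}\,\Delta_{ij}^2,$$
where the quotient means $q''(x_i)$ if $x_i=x_j$. By Lemma 17, each quotient is at most $\beta^2(q(x_i)+q(x_j))$. The sum is therefore at most $8\beta^2\operatorname{tr}q(H+t\Delta)\le8\beta^2e^{2\beta t}\operatorname{tr}q(H)$. For $0\le t\le1/(2\beta)$, this gives
$$F(D+t\Delta)\le F(D)+t\,\nabla F(D)\cdot\Delta+11\beta^2t^2F(D). \tag{6}$$

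**Frank–Wolfe iterations.** Start from $D\equiv2$. By Lemmas 6 and 17, $F(D)\le\Lambda:=6B\mu$. Use the step size $t=\delta\mu/(56\beta^2\Lambda)$.

In each iteration, estimate every $J(v,v)$ within $t(J(v,v)+\pi(v)/\theta)$. Since $|q'|\le\beta q$, the estimated gradient has $\ell_1$ error at most $t(\beta F(D)+\Lambda)$. Let $Z\in\{0,2\}^U$ minimize its inner product with the estimated gradient, and replace $D$ by $D+t(Z-D)$.

Let $\Gamma=F(D)-\min F$. As long as $F(D)\le2\Lambda$, convexity and (6) give
$$\Gamma_{\rm new}\le(1-t)\Gamma+t^2\Lambda(4\beta+2+22\beta^2)\le(1-t)\Gamma+t\,\delta\mu/2.$$
By induction, $\Gamma\le\Lambda$ and $F(D)\le2\Lambda$ throughout. After $\lceil t^{-1}\ln(12B/\delta)\rceil$ iterations, $\Gamma\le\delta\mu$.

**Applying the filters.** Below, $\tilde O$ hides powers of $\log(k/\phi)$. The spectrum of $H$ lies in $[0,5/\lambda]$. In the strip $|\operatorname{Im}x|\le1/\beta$, the number $e^{\beta(1/2-x)}$ has positive real part. Hence $q$ and $\sqrt{-q'}$ are analytic there, with $|q'|\le2$. Their Chebyshev expansions on $[0,5/\lambda]$ therefore reach error $(\phi/k)^{C}$, for any fixed $C$, at degree $\tilde O(1/\lambda)$.

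This accuracy suffices for Step 4, because the vector being filtered has squared norm at most $\mu^2/\pi_0$ on $U$.

For Step 3, the entries $J(v,v)$ are the squared row norms of $J^{1/2}$ in the orthonormal basis $1_v/\sqrt{\pi(v)}$. As in [19], we apply the polynomial approximation of $J^{1/2}$ to $\tilde O(t^{-2})$ fresh Gaussian vectors in each iteration. With probability at least $0.99$, this estimates all of its squared row norms, in all iterations, within a factor $1\pm t/2$. The polynomial error is absorbed by the allowance $t\pi(v)/\theta\ge t\delta\lambda/k$.

**Total time.** Step 1 takes expected time $O(s+N\ell\tau/\lambda)$. The matrix $\tilde L$ has $\tilde O(Bk/(\delta\lambda)^3)$ nonzero entries. Steps 3 and 4 multiply by it $\tilde O(t^{-3}/\lambda)=\tilde O(B^3/(\delta^3\lambda))$ times. Finally, $B=O(\ell(k/\delta)^{1.1\varepsilon})$ and $\varepsilon,\delta,\lambda\ge\phi$. The total is $O(s)+k^{1+5\varepsilon}\mathrm{poly}(1/\phi)$. ∎

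## D Discussions

**Scope.** FlatFilter needs the stationary distribution, seeds drawn in proportion to it, and the volume of $S$ within a factor of two. The benchmark in Theorem 12 is taken at a smaller error than the algorithm achieves, as well as at a larger conductance. Our constants are not optimized, and we make no empirical claims.

**Relation to the PageRank bound of [1].** We do not use the logarithm-free bound in Section 4.3 of [1], which cannot hold for arbitrary starting vectors. On a large bounded-degree expander, single-seed PageRank with a fixed restart probability $\alpha$ puts 90% of its mass on a set of vanishing volume. That bound would then give a cut of conductance $O(\sqrt\alpha)$, and no such cut exists when $\alpha$ is small. Theorems 12 and 14 obtain logarithm-free quadratic guarantees by a different route.
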